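\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gap}{\operatorname{gap}}

\title{\bf Moving balls in an arbitrary Banach space: pseudo-monotone variational inequalities on bounded smooth sets without renorming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a moving ball algorithm for solvable variational inequalities in an arbitrary real Banach space. The feasible set $\{f\le0\}$ is bounded, and $f$ is convex with a Lipschitz derivative and a Slater point. The algorithm evaluates the data only at feasible points. It uses the duality maps of the given norm, which need not be smooth or strictly convex, and it requires no renorming or Bregman function. It converges strongly for every continuous pseudo-monotone operator. If the operator is also Lipschitz, it reaches gap $\varepsilon$ in $O(\varepsilon^{-23\kappa})$ iterations, uniformly over all spaces, where $\kappa\ge1$ is the normalized curvature of $f$. No deterministic method has a uniform exponent below $\kappa+1$. Thus the curvature of the constraint determines the worst-case exponent up to an absolute factor. With a modified inner test, strong convergence and, for Lipschitz operators, a polynomial rate extend to nonsmooth Lipschitz $f$ in every superreflexive space.
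\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, let $f:X\to\mathbb{R}$ be convex and continuous, and put $\C=\{x\in X:f(x)\le0\}$. Given $\A:\C\to X^*$, the variational inequality problem asks for $x^*\in\C$ such that
\begin{equation}\label{vip}
\langle\A(x^*),v-x^*\rangle\ge0\qquad\text{for all }v\in\C.
\end{equation}
We write $\Omega=VI(\C,\A)$ for its solution set.

The extragradient method of Korpelevich \cite{Kor} projects twice onto $\C$ in each iteration. Censor et al.\ \cite{CGR} replaced one of these projections by a projection onto a half-space. For monotone operators and smooth constraints, Boob et al.\ \cite{BDK} and Wu et al.\ \cite{WLO} obtained optimal rates without projecting onto $\C$. D\'iaz Mill\'an \cite{DM} gave a strongly convergent projection-free method in Hilbert spaces.

Moving balls, introduced for minimization by Auslender et al.\ \cite{AST}, approximate $\C$ from inside. They require a Lipschitz derivative $f'$ and a Slater point, and in return they give feasible iterates in closed form. Zhang et al.\ \cite{ZFH} and Feng et al.\ \cite{FZH} used them for pseudo-monotone variational inequalities. Singh and Chandok \cite{SC} proposed a version in $\mathbb{R}^n$ that does not need the Lipschitz constant of $\A$. They named an inertial extension to Banach spaces as the next problem.

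The usual frameworks for Banach spaces fit this problem poorly. One of them assumes a $2$-uniformly convex norm, as in \cite{IT}. However, a bounded set satisfying the moving ball hypotheses exists only if $X$ has an equivalent $2$-uniformly smooth norm \cite{FWZ}. By Kwapie\'n's theorem \cite{Kw}, the two conditions together force $X$ to be isomorphic to a Hilbert space. The other framework assumes that a suitable Bregman function is supplied \cite{IN,DL}. In $\ell_p$, powers of the norm serve this purpose, and Diakonikolas et al.\ \cite{DDJ} obtained complexity $O(\varepsilon^{-\max\{2,p\}})$ for unconstrained Lipschitz problems with a Minty solution. In a general superreflexive space such a function exists by the renorming theorems of Enflo \cite{En} and Pisier \cite{Pi}. This is the basis of the universality theorem for mirror descent of Srebro et al.\ \cite{SST}. But their function is defined through a supremum over all dyadic martingales, and the algorithm of Gatmiry et al.\ \cite{GSJ} for computing an optimal one takes time exponential in the dimension.

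We show that, for bounded $\C$, the moving ball hypotheses suffice by themselves. No condition on $X$ or on its norm has to be added, and no Bregman function has to be found. Let $L_f$ be the Lipschitz constant of $f'$, let $f(\hat x)<0$, suppose that $\C$ lies within distance $R$ of $\hat x$, and define the \emph{normalized curvature}
\begin{equation}\label{kappa}
\kappa=\frac{L_fR^2}{2|f(\hat x)|}.
\end{equation}
Our algorithm is given $L_f$, $\hat x$ and $R$, and it may call the duality maps of the given norm. For a solvable problem with a continuous pseudo-monotone operator, it converges strongly. If the operator is also Lipschitz, it needs $O(\varepsilon^{-23\kappa})$ iterations to reach gap $\varepsilon$ (Theorem \ref{main}). In a Hilbert space the curvature affects only the constant in such a bound. Over all Banach spaces it must enter the exponent: the best exponent for deterministic methods lies between $\kappa+1$ and $23\kappa$ (Theorem \ref{exponent}). If $X$ is assumed superreflexive, Lipschitz continuity of $f$ can replace smoothness, still without renorming (Theorem \ref{nonsmooth}). To our knowledge, this is the first method with a dimension-free polynomial rate that works with the duality maps of an arbitrary superreflexive norm.

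The main new ingredient is an inertial rule with one term for each dyadic time scale. It makes consecutive blocks of cutting functionals almost orthogonal in the sense of Birkhoff and James. This lets us use the dyadic argument by which Gurari\u{\i} and Gurari\u{\i} \cite{GG} and James \cite{Ja} estimated basic sequences. The linear dependence on $\kappa$ has a counterpart for Rademacher type and cotype in \cite{KT}. We also borrow several devices from online learning: learning a scalar along a chosen direction \cite{CO}, clipping a cumulative sum at zero \cite{Ta}, combining earlier best responses \cite{As,KS}, and correcting a functional along the ray from an interior point \cite{Mh}.

Section 2 collects the tools that we need. Section 3 contains the algorithm and its analysis. Section 4 gives two examples that limit possible improvements of the rates.

\section{Preliminaries}

Throughout, $X\ne\{0\}$, and $B(a,r)$ is the closed ball with center $a$ and radius $r$. In any norm, a nearest point of $B(a,r)$ to $w\ne a$ is
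\[
P_{B(a,r)}(w)=a+\min\Big\{1,\frac{r}{\|w-a\|}\Big\}(w-a).
\]

\begin{definition}
A mapping $\A:\C\to X^*$ is \emph{pseudo-monotone} if, for $x,y\in\C$, the inequality $\langle\A(x),y-x\rangle\ge0$ implies $\langle\A(y),y-x\rangle\ge0$. The \emph{gap} at $x\in\C$ is
\[
\gap(x)=\sup_{v\in\C}\langle\A(x),x-v\rangle .
\]
\end{definition}

The gap is nonnegative and vanishes exactly on $\Omega$. Pseudo-monotonicity gives
\begin{equation}\label{minty}
\langle\A(y),y-x^*\rangle\ge0\qquad(y\in\C,\ x^*\in\Omega).
\end{equation}

\begin{definition}
Let $X$ be reflexive. By \emph{duality maps} we mean maps $J:X^*\to X$ and $J^*:X\to X^*$ with values in the unit balls such that $J0=0$, $J^*0=0$ and
\[
\langle u,Ju\rangle=\|u\|,\qquad\langle J^*x,x\rangle=\|x\|.
\]
Where these values are not unique, any selection is allowed.
\end{definition}

We use the following known results.

\begin{lemma}\label{facts}
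\begin{enumerate}
\item[(i)] \cite{FWZ} If $X$ carries a nonzero real function with bounded support and a Lipschitz derivative, then $X$ is superreflexive, and in particular reflexive.
\item[(ii)] \cite{En} If $X$ is superreflexive, then $X^*$ has an equivalent uniformly convex norm.
\item[(iii)] \cite{Li} If the modulus of convexity of $X$ has power type $q\ge2$, and $p=q/(q-1)$, then for some $K\ge0$,
\begin{equation}\label{psmooth}
\|u+v\|+\|u-v\|\le2\|u\|+K\|v\|^p\|u\|^{1-p}\qquad(u,v\in X^*,\ u\ne0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Section 8.3]{Lu}}]\label{lagrange}
Let $f$ be convex and negative at some point. If $u\in X^*$ and $\alpha=\sup_{x\in\C}\langle u,x\rangle$ is finite, then there is $\lambda\ge0$ such that $\langle u,x\rangle-\lambda f(x)\le\alpha$ for all $x\in X$.
\end{lemma}

For convex differentiable $f$ we write $l_x(y)=f(x)+\langle f'(x),y-x\rangle$. If $f'$ is $2\kappa$-Lipschitz, then
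\begin{equation}\label{descent}
l_x(y)\le f(y)\le l_x(y)+\kappa\|y-x\|^2 .
\end{equation}
In a Hilbert space, the moving ball of \cite{AST,SC} is the set on which the right side is nonpositive. In other norms that set need not be a ball. We use the following ball inside it:
\[
\B(x)=B\Big(x,\frac{-f(x)}{3\kappa}\Big),\qquad x\in\C.
\]

\begin{lemma}\label{ball}
Let $f$ be convex with $2\kappa$-Lipschitz derivative, $f(0)=-1$ and $\C\subseteq B(0,1)$. Then $\kappa\ge1$ and $X$ is superreflexive. Moreover, $\|f'(x)\|\le2\kappa$ and $\B(x)\subseteq\C$ for every $x\in\C$.
\end{lemma}

\begin{proof}
The open set $\{f<0\}$ contains no unit vector. Hence, for $\|y\|=1$, \eqref{descent} gives $0\le f(y)+f(-y)\le-2+2\kappa$.

Let $x\in\C$, $\|z\|=1$ and $t>2$. Then $x-tz\notin\C$, so $0<-t\langle f'(x),z\rangle+\kappa t^2$. Letting $t\downarrow2$ gives $\|f'(x)\|\le2\kappa$. It follows that $f(x)\ge l_0(x)\ge-3\kappa$, so $\B(x)$ has radius at most $1$. For $y\in\B(x)$, \eqref{descent} now gives $f(y)\le f(x)+3\kappa\|y-x\|\le0$. Finally, Lemma \ref{facts}(i) applies to $(\min\{f,0\})^2$.
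\end{proof}

\section{Main Results}

Let $X$ be any real Banach space. We make the following assumptions.
\begin{enumerate}
\item[(A1)] The function $f$ is convex and differentiable, $f'$ is $L_f$-Lipschitz on $X$, and $\C$ is bounded.
\item[(A2)] The operator $\A:\C\to X^*$ is pseudo-monotone and norm-to-norm continuous.
\item[(A3)] The set $\Omega$ is nonempty.
\item[(A4)] We are given a point $\hat x$ with $f(\hat x)<0$ and a number $R$ with $\C\subseteq B(\hat x,R)$.
\end{enumerate}
Replace $f(x)$ by $f(\hat x+Rx)/|f(\hat x)|$ and $\A(x)$ by $R\A(\hat x+Rx)$. This change of variables preserves the gap. We may therefore assume from now on that
\[
f(0)=-1,\qquad\C\subseteq B(0,1),\qquad f'\text{ is $2\kappa$-Lipschitz},
\]
with $\kappa$ as in \eqref{kappa}. By Lemma \ref{ball}, duality maps exist.

A \emph{$\rho$-cut at $w$} is a functional $g\in X^*$ such that
\[
\|g\|\le1\qquad\text{and}\qquad\langle g,w-x^*\rangle\ge\rho\quad\text{for all }x^*\in\Omega.
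\]
The algorithm has two components. The first turns a list of functionals into a trial point. The second either finds a cut at that point or finds an approximate solution near it.

\medskip
\noindent\textbf{The inertial rule.} Fix $a\in X$ and $\rho>0$. Let $g_1,\dots,g_t$ lie in the unit ball of $X^*$. Put $\theta_0=0$, $Q_0=0$ and
\[
\theta_s=g_1+\dots+g_s,\qquad Q_s=\max\{0,\,Q_{s-1}+\langle g_s,J\theta_{s-1}\rangle\}.
\]
Write $t=2^{j_1}+\dots+2^{j_m}$ with $j_1>\dots>j_m\ge0$. Split the list into consecutive blocks of these lengths, and let $u_1,\dots,u_m$ be the block sums. With $\omega_j=\frac1{2(j+1)(j+2)}$, define
\begin{equation}\label{rule}
W_{a,\rho}(g_1,\dots,g_t)=a-\frac\rho2\,Q_t\,J\theta_t-\rho\sum_{i=1}^{m-1}\omega_{j_i}\langle u_{i+1}+\dots+u_m,Ju_i\rangle\,Ju_i .
\end{equation}
For the empty list, the value is $a$.

\medskip
\noindent\textbf{Procedure M (moving ball test).} The input is $w$ with $\|w\|\le2$, and $\rho$ with $0<\rho\le(20\kappa)^{-3}$.
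\begin{enumerate}
\item[(M1)] Set $x=0$. While $\|w-x\|>8\kappa\rho$, do the following. If $l_x(w)\ge2\kappa\rho$, \emph{return} $f'(x)/(2\kappa)$ and stop. Otherwise replace $x$ by $P_{\B(x)}(w)$.
\item[(M2)] Put $\tau=36\kappa\rho$ and $\sigma=13\kappa\tau$. Compute
\[
F=\A(x)+\eta f'(x),\qquad y=x-\tau JF+\beta x .
\]
Here $\eta=\beta=0$ if $f(x)\le-3\kappa\tau$. Otherwise
\[
\eta=\frac{\max\{0,-\langle\A(x),x\rangle\}}{\langle f'(x),x\rangle},\qquad
\beta_0=-\frac{l_x(x-\tau JF)+\kappa\sigma^2}{\langle f'(x),x\rangle},\qquad
\beta=\begin{cases}\beta_0,&\eta>0,\\ \min\{\beta_0,0\},&\eta=0.\end{cases}
\]
\item[(M3)] Put $\Delta=\|\A(y)-\A(x)\|+\eta\kappa\sigma$. If $\|F\|>26\kappa\Delta$, \emph{return} $(\A(y)+\eta f'(x))/(2\|F\|)$. Otherwise \emph{accept} $x$.
\end{enumerate}

The algorithm keeps levels $1,\dots,k$, where $k$ is the current level. Level $i$ has a radius $\rho_i$, a list $\Gamma_i$ of functionals, and a continuous affine function $\phi_i$ on $X$ with linear part $\phi_i'$. Its center is always
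\[
w^i=W_{w^{i-1},\rho_i}(\Gamma_i),\qquad\text{with }w^0=0.
\]
To \emph{open} level $i$ is to set $\Gamma_i=\emptyset$ and $\phi_i=0$. To \emph{record} $g$ at level $i$ is first to add the function $v\mapsto\langle g,v-w^i\rangle+\rho_i$ to $\phi_i$, and then to append $g$ to $\Gamma_i$.

\begin{center}
\begin{tabular}{c}
\hline
\textbf{Algorithm 3.1: Inertial moving ball algorithm in a Banach space}\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Initialization:} Choose $0<\rho_1\le(20\kappa)^{-3}$. Put $\rho_0=1$ and $\rho_i=\rho_1/i!$ for $i\ge1$. Open level $1$ and set $k=1$. Each iteration performs the first applicable step below.

\smallskip
\noindent\textbf{Step 1:} If $k\ge2$ and $\phi_k(w^{k-1})>\rho_{k-1}\|\phi_k'\|$, put $g=\phi_k'/\|\phi_k'\|$, delete level $k$, record $g$ at level $k-1$, and decrease $k$ by one.

\smallskip
\noindent\textbf{Step 2:} If $\|w^k-w^{k-1}\|>\rho_{k-1}+\rho_k$, append $J^*(w^k-w^{k-1})$ to $\Gamma_k$ and leave $\phi_k$ unchanged.

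\smallskip
\noindent\textbf{Step 3:} Apply Procedure M to $(w^k,\rho_k)$. If it returns a functional, record it at level $k$. If it accepts a point, open level $k+1$ and increase $k$ by one.

\smallskip
\noindent\textbf{Output:} For each $i\ge1$, the point $x_i$ is the first point ever accepted at level $i$.

\begin{remark}
\begin{enumerate}
\item[(a)] The algorithm uses no constant of $\A$ and no modulus of the space.
\item[(b)] Appending a functional creates one new block in \eqref{rule}. A list of length $t$ can therefore be maintained with $O(\log(t+2))$ stored vectors and two calls to $J$ per entry.
\item[(c)] An iteration at level $k$ evaluates $\A$ at most twice and the duality maps a bounded number of times. By Lemma \ref{test} below, it evaluates $f$ and $f'$ at $O(\kappa\ln(1/\rho_k))$ points.
\end{enumerate}
\end{remark}

We turn to the convergence analysis. The geometry of $X$ enters through the following notion.

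\begin{definition}
A pair $(q,c)$ with $c\ge2$ is \emph{admissible} if one of the following holds.
\begin{enumerate}
\item[(G1)] We have $q\ge23$, and there is a sublinear $N:X^*\to\mathbb{R}$ such that $\frac{14}{c}\|u\|\le N(u)\le\|u\|$ for all $u$, and
\begin{equation}\label{two}
N(u+v)\le2^{1/2-1/q}\sqrt{N(u)^2+N(v)^2}\qquad\text{whenever }\langle v,Ju\rangle=0.
\end{equation}
\item[(G2)] We have $q\ge2$, and \eqref{psmooth} holds with $p=q/(q-1)$ and $K=c-2$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{geometry}
Under (A1) and (A4), the pair $(23\kappa,42\kappa)$ is admissible. Independently of $f$, every superreflexive space has an admissible pair.
\end{lemma}

\begin{proof}
Let $N(u)=\sup_{x\in\C}\langle u,x\rangle$. Since $\B(0)\subseteq\C\subseteq B(0,1)$, we have $\|u\|/(3\kappa)\le N(u)\le\|u\|$. Suppose that $\langle v,Ju\rangle=0$. We may assume $u,v\ne0$. Put $\alpha_1=N(u)$ and $\alpha_2=N(v)$, and scale so that $\alpha_1^2+\alpha_2^2=2$.

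Let $\lambda$ and $\mu$ be the multipliers of Lemma \ref{lagrange} for $u$ and $v$. They are positive because $u,v\ne0$. Evaluating at the origin gives $\lambda\le\alpha_1$ and $\mu\le\alpha_2$. For $x\in\C$ and $d\in X$, add the multiplier inequalities at $x+\mu d$ and $x-\lambda d$, respectively. By \eqref{descent},
\begin{align*}
\langle u+v,x\rangle+\langle\mu u-\lambda v,d\rangle
&\le\alpha_1+\alpha_2+\lambda f(x+\mu d)+\mu f(x-\lambda d)\\
&\le\alpha_1+\alpha_2+\kappa\lambda\mu(\lambda+\mu)\|d\|^2 .
\end{align*}
Put $D=\|\mu u-\lambda v\|$ and $s=\alpha_1+\alpha_2$. Optimizing over $d$ and $x$, we obtain
\[
N(u+v)\le s-\frac{D^2}{4\kappa\lambda\mu(\lambda+\mu)}.
\]
Testing against $Ju$ gives $D\ge\mu\|u\|\ge\mu\alpha_1$. Hence $\lambda\alpha_2\le\lambda\|v\|\le D+\mu\|u\|\le2D$, and so $D^2\ge\lambda\mu\alpha_1\alpha_2/2$. Since $\lambda+\mu\le s$ and $2\alpha_1\alpha_2=s^2-2$,
\[
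N(u+v)\le s-\frac{s^2-2}{16\kappa s}\le2\Big(1-\frac1{32\kappa}\Big)\le2^{1-1/(23\kappa)} .
\]
The second inequality holds because the expression is increasing for $s\in[\sqrt2,2]$. The third holds because $32\ln2<23$. This proves \eqref{two} with $q=23\kappa$.

Now let $X$ be any superreflexive space. By Lemma \ref{facts}(ii), there is a uniformly convex norm $N$ on $X^*$ with $N\le\|\cdot\|\le K_0N$. Consider pairs with $\langle v,Ju\rangle=0$ and $N(u)^2+N(v)^2=2$. They satisfy $K_0N(u-v)\ge\|u-v\|\ge\|u\|\ge N(u)$. If $N(u+v)\to2$ along a sequence of such pairs, then $N(u),N(v)\to1$. Uniform convexity then gives $N(u-v)\to0$, a contradiction. Thus (G1) holds with $c=14K_0$ and all sufficiently large $q$.
\end{proof}

\begin{lemma}\label{regret}
Let $(q,c)$ be admissible, let $r,\rho>0$, and let $T=2^k\ge(4cr/\rho)^q$. Let $g_1,\dots,g_T$ be arbitrary functionals of norm at most $1$, and put $w_t=W_{a,\rho}(g_1,\dots,g_{t-1})$. Then
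\[
\sum_{t=1}^T\langle g_t,w_t-v\rangle\le\frac{25}{32}\rho T\qquad\text{for all }v\in B(a,r).
\]
\end{lemma}

\begin{proof}
For $0\le j\le k$, partition $\{1,\dots,T\}$ into consecutive intervals of length $2^j$, and write $\theta_I=\sum_{t\in I}g_t$. For $j<k$, pair the first interval with the second, the third with the fourth, and so on. Summing over these pairs $(I,I')$, put
\[
E_j=\Big(\sum_{(I,I')}\langle\theta_{I'},J\theta_I\rangle^2\Big)^{1/2},\qquad
P=\Big(\frac12Q_T^2+\sum_{j<k}\omega_jE_j^2\Big)^{1/2}.
\]

An index $t$ belongs to the second interval $I'$ of such a pair exactly when $2^j$ occurs in the binary expansion of $t-1$. The corresponding term of $w_t$ in \eqref{rule} is then
\[
-\rho\,\omega_j\Big(\sum_{s\in I',\,s<t}\gamma_s\Big)J\theta_I,\qquad\text{where }\gamma_s=\langle g_s,J\theta_I\rangle\in[-1,1].
\]
We have
\[
2\sum_{t\in I'}\gamma_t\sum_{s\in I',\,s<t}\gamma_s\ge\langle\theta_{I'},J\theta_I\rangle^2-|I'|.
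\]
Also $Q_t^2\le Q_{t-1}^2+2Q_{t-1}\langle g_t,J\theta_{t-1}\rangle+1$. Summing these inequalities and using $\sum_{j\ge0}\omega_j=1/2$, we get
\begin{equation}\label{energy}
\sum_{t=1}^T\langle g_t,w_t-a\rangle\le\frac\rho2(T-P^2).
\end{equation}
We claim that
\begin{equation}\label{growth}
\|\theta_T\|\le c\,T^{1/2-1/q}\big(\sqrt T+P\big).
\end{equation}

\noindent\textbf{Case 1:} (G1) holds. Put $\Lambda=2^{1/2-1/q}$. For $u\ne0$, apply \eqref{two} to $u$ and $v-\langle v,Ju\rangle u/\|u\|$. Since $N$ is $1$-Lipschitz and $1+\Lambda<3$, this gives
\[
N(u+v)\le\Lambda\sqrt{N(u)^2+N(v)^2}+3|\langle v,Ju\rangle|\qquad\text{for all }v\in X^*.
\]
The same inequality is trivial for $u=0$. Let $s_j$ be the Euclidean norm of the family of numbers $N(\theta_I)$ with $|I|=2^j$. Then $s_0\le\sqrt T$, and Minkowski's inequality gives $s_{j+1}\le\Lambda s_j+3E_j$. By the Cauchy--Schwarz inequality,
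\[
N(\theta_T)=s_k\le\Lambda^k\Big(\sqrt T+3P\Big(\sum_{j\ge0}\frac{\Lambda^{-2j-2}}{\omega_j}\Big)^{1/2}\Big).
\]
With $z=\Lambda^{-2}\le2^{-21/23}$, the series equals $4z/(1-z)^3<21$. Since $3\sqrt{21}<14$ and $\Lambda^k=T^{1/2-1/q}$, \eqref{growth} follows.

\smallskip
\noindent\textbf{Case 2:} (G2) holds. Let $t_0\in\{0,\dots,T\}$ be the last index with $\|\theta_{t_0}\|\le T^{1/p}$. If $t_0=T$, then \eqref{growth} is clear. Otherwise, combine \eqref{psmooth} with $\|u-v\|\ge\|u\|-\langle v,Ju\rangle$. For $t_0+2\le t\le T$ this gives
\[
\|\theta_t\|\le\|\theta_{t-1}\|+\langle g_t,J\theta_{t-1}\rangle+KT^{1/p-1}
\le\|\theta_{t-1}\|+Q_t-Q_{t-1}+KT^{1/p-1}.
\]
As $\|\theta_{t_0+1}\|\le T^{1/p}+1$, we obtain $\|\theta_T\|\le(K+2)T^{1/p}+\sqrt2P$. This implies \eqref{growth}.

\smallskip
Finally, $rcT^{-1/q}\le\rho/4$. For $v\in B(a,r)$, \eqref{energy} and \eqref{growth} therefore give
\[
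\sum_{t=1}^T\langle g_t,w_t-v\rangle\le\rho\Big(\frac34T+\frac14\sqrt T\,P-\frac12P^2\Big)\le\frac{25}{32}\rho T.\qedhere
\]
\end{proof}

\begin{lemma}\label{test}
Procedure M evaluates $f$, $f'$ and $\A$ only in $\C$. The loop in (M1) has at most $12\kappa\ln(1/\rho)$ passes, and a functional $g$ returned there satisfies $\langle g,w-v\rangle\ge\rho$ for all $v\in\C$. Every returned functional is a $\rho$-cut at $w$. If $x$ is accepted, then $\|w-x\|\le8\kappa\rho$, $\|y-x\|\le\sigma=468\kappa^2\rho$, and
\begin{equation}\label{accepted}
\gap(x)\le52\kappa\|\A(y)-\A(x)\|+106\kappa^2\sigma\|\A(x)\| .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{ball}, the points in (M1) lie in $\C$, and a functional returned there has norm at most $1$. It has the stated property because $\langle f'(x),w-v\rangle=l_x(w)-l_x(v)$ and $l_x\le0$ on $\C$.

Consider a pass that returns nothing. Then $x=tw$ for some $t\in[0,1)$, and $1-t\ge\|w-x\|/2$. Since $l_x(0)\le-1$,
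\[
f(x)=(1-t)l_x(0)+t\,l_x(w)\le-\tfrac12\|w-x\|+2\kappa\rho\le-\tfrac14\|w-x\| .
\]
The projection therefore multiplies $\|w-x\|$ by at most $1-1/(12\kappa)$. So the number of passes is at most $1+12\kappa\ln(1/(4\kappa\rho))\le12\kappa\ln(1/\rho)$.

The bound on $\rho$ gives $\sigma\le1/(13\kappa)$. Hence $\sigma^2\le\tau$ and $3\kappa\tau\le\sigma\le1/2$. If $f(x)\le-3\kappa\tau$, then $\|y-x\|\le\tau$ and $y\in\B(x)\subseteq\C$. Otherwise,
\[
\langle f'(x),x\rangle=f(x)-l_x(0)\ge\tfrac12 .
\]
So (M2) is well defined, $\eta\le2\|\A(x)\|$, and $|\beta|\le2(3\kappa\tau+2\kappa\tau+\kappa\sigma^2)\le12\kappa\tau$. Thus $\|y-x\|\le\sigma$. The choice of $\beta$ gives $l_x(y)\le-\kappa\sigma^2$, with equality if $\eta>0$. By \eqref{descent}, $y\in\C$.

In all cases $\beta\langle F,x\rangle\le0$. Indeed, if $\eta>0$, then $\langle F,x\rangle=0$. If $\eta=0$ and $\beta\ne0$, then $\beta<0$ and $\langle F,x\rangle\ge0$. Put $G=\A(y)+\eta f'(x)$ and let $x^*\in\Omega$. Using \eqref{minty}, we have
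\begin{align*}
\langle G,y-x^*\rangle&\ge\eta\big(l_x(y)-l_x(x^*)\big)\ge-\eta\kappa\sigma^2,\\
\langle G,x-y\rangle&\ge\tau\|F\|-\sigma\|\A(y)-\A(x)\| .
\end{align*}
Therefore $\langle G,x-x^*\rangle\ge\tau(\|F\|-13\kappa\Delta)$. If $\|F\|>26\kappa\Delta$, then $\|G\|\le\|F\|+\Delta\le2\|F\|$. The returned functional $g$ thus has norm at most $1$, and
\[
\langle g,w-x^*\rangle\ge\frac\tau4-8\kappa\rho\ge\rho .
\]
If instead $x$ is accepted, then for every $v\in\C$,
\[
\langle\A(x),x-v\rangle=\langle F,x-v\rangle+\eta\big(l_x(v)-f(x)\big)\le52\kappa\Delta+3\kappa\tau\eta .
\]
This gives \eqref{accepted}.
\end{proof}

\begin{lemma}\label{count}
Algorithm 3.1 is well defined. If $(q,c)$ is admissible, then during the entire run at most
\[
M_k=2\cdot3^k(4c)^{qk}\rho_k^{-q}
\]
iterations are performed at levels $1,\dots,k$. At most $2(4c/\rho_1)^q$ of them are performed at level $1$.
\end{lemma}

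\begin{proof}
Level $i+1$ is opened only when the test in Step 2 fails at level $i$, and $w^0,\dots,w^i$ do not change while level $i+1$ exists. Thus, whenever Step 3 is performed at level $k$,
\begin{equation}\label{chain}
\|w^i-w^{i-1}\|\le\rho_{i-1}+\rho_i\qquad(1\le i\le k).
\end{equation}
In particular $\|w^k\|\le1+4\rho_1\le2$, as Procedure M requires.

We show by induction that every functional recorded at level $i$ is a $\rho_i$-cut at the current $w^i$, so that $\phi_i\le0$ on $\Omega$. For Step 3 this is Lemma \ref{test}. In Step 1, every $x^*\in\Omega$ satisfies
\[
\langle\phi_k',w^{k-1}-x^*\rangle=\phi_k(w^{k-1})-\phi_k(x^*)>\rho_{k-1}\|\phi_k'\| .
\]
By (A3), $\phi_k'\ne0$, and its normalization is the required cut.

Let $T_k$ be the least power of two that is at least $(4c\rho_{k-1}/\rho_k)^q$. Suppose that $\Gamma_k=(g_1,\dots,g_{T_k})$, and let $w_t$ be the center of level $k$ just before $g_t$ was appended. By Lemma \ref{regret},
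\[
\sum_{t=1}^{T_k}\big(\langle g_t,v-w_t\rangle+\rho_k\big)\ge\frac7{32}\rho_kT_k\qquad\text{for all }v\in B(w^{k-1},\rho_{k-1}).
\]
The terms that come from Step 2 are negative on this ball. The other terms sum to $\phi_k(v)$. Taking the infimum over the ball gives
\[
\phi_k(w^{k-1})-\rho_{k-1}\|\phi_k'\|>0 .
\]
For $k=1$ this is impossible, because $\phi_1\le0$ on $\Omega\subseteq B(0,1)$. For $k\ge2$, the next iteration deletes level $k$. Hence $\Gamma_k$ never has more than $T_k$ entries, and $\Gamma_1$ has fewer than $T_1$.

Between two iterations at level $k$, either that level is deleted or its list grows. So each opening of level $k$ is followed by at most $T_k+1$ iterations at that level before its deletion. Each of them opens level $k+1$ at most once. The total number of iterations at level $k$ is therefore at most
\[
\prod_{i=1}^k(T_i+1)\le\prod_{i=1}^k3\Big(\frac{4c\rho_{i-1}}{\rho_i}\Big)^q=\frac{M_k}2 .
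\]
These bounds at least double with $k$, which proves the first count. The second follows from $T_1\le2(4c/\rho_1)^q$.
\end{proof}

\begin{theorem}\label{main}
Let $X$ be any real Banach space and assume (A1)--(A4). Then Algorithm 3.1 evaluates $f$, $f'$ and $\A$ only in $\C$, and $\{x_k\}$ converges strongly to a solution of \eqref{vip}.

Suppose in addition that the normalized operator is $L$-Lipschitz and satisfies $\|\A\|\le L$ on $\C$. Let $(q,c)$ be any admissible pair, for example $(23\kappa,42\kappa)$.
\begin{enumerate}
\item[(i)] The latest output after $n$ iterations has gap at most $L\,n^{-1/q+o(1)}$. The term $o(1)$ depends only on $q,c,\kappa$ and $\rho_1$.
\item[(ii)] Let $0<\varepsilon\le1$ and $\rho_1=(20\kappa)^{-4}\varepsilon$. Then $\gap(x_1)\le L\varepsilon$, and $x_1$ is produced within $2\big(4c(20\kappa)^4/\varepsilon\big)^q$ iterations. In particular, in every Banach space the number of iterations is at most
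\[
2\Big(\frac{(31\kappa)^5}{\varepsilon}\Big)^{23\kappa}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Feasibility follows from Lemma \ref{test}. The algorithm performs infinitely many iterations, so by Lemma \ref{count} its current level tends to infinity. Hence every $x_k$ is defined, and it is produced within $M_k$ iterations.

Fix $i\ge1$. From some iteration on, the current level stays above $i$, so $w^i$ has a final value $\bar w^i$. By \eqref{chain} and Lemma \ref{test}, for all large $k$,
\[
\|x_k-\bar w^i\|\le8\kappa\rho_k+\sum_{j>i}(\rho_{j-1}+\rho_j)\le8\kappa\rho_k+3\rho_i .
\]
Since $i$ is arbitrary, $\{x_k\}$ is a Cauchy sequence. Let $\bar x\in\C$ be its limit. The points $y_k$ computed with $x_k$ in (M2) also converge to $\bar x$. Continuity of $\A$ and \eqref{accepted} give $\gap(x_k)\to0$. Thus, for every $v\in\C$,
\[
\langle\A(\bar x),\bar x-v\rangle=\lim_{k\to\infty}\langle\A(x_k),x_k-v\rangle\le0,
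\]
and $\bar x\in\Omega$.

In the Lipschitz case, \eqref{accepted} gives
\[
\gap(x_k)\le158\cdot468\,\kappa^4L\rho_k\le(20\kappa)^4L\rho_k .
\]
If $x_k$ is the latest output after $n$ iterations, then $n<M_{k+1}$. Since $\ln(1/\rho_k)\sim k\ln k$, we have $\ln M_{k+1}=(q+o(1))\ln(1/\rho_k)$. This proves (i). Part (ii) follows from the count at level $1$ in Lemma \ref{count} and the inequality $168\cdot20^4<31^5$.
\end{proof}

\begin{remark}
The algorithm does not depend on $(q,c)$, so it satisfies the bounds for all admissible pairs at once. If the given norm has modulus of convexity of power type $q$, then Lemma \ref{facts}(iii) gives the exponent $q$ for every value of $\kappa$. The exponent is thus $2$ in a Hilbert space and $\max\{2,p\}$ in $\ell_p^n$, $1<p<\infty$, as in the unconstrained result of \cite{DDJ}.
\end{remark}

We next allow a nonsmooth constraint. Replace (A1) by the following assumption.
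\begin{enumerate}
\item[(A1$'$)] The space $X$ is superreflexive, $f$ is convex and Lipschitz, and $\C$ is bounded.
\end{enumerate}
Normalize as before. Now let $\kappa\ge1$ be a given number such that $f$ is $2\kappa$-Lipschitz, and let $f'(x)$ denote any subgradient. Then $\|f'(x)\|\le2\kappa$ and $\B(x)\subseteq\C$ for $x\in\C$. So (M1) and its analysis are unchanged. We replace the other two parts of Procedure M as follows.
\begin{enumerate}
\item[(M2$'$)] If $\A(x)=0$, put $y=x$ and accept $x$. Otherwise, start a new list. For $s=1,2,\dots$, put $z_s=W_{0,\rho}(g_1,\dots,g_{s-1})$. If $\|z_s\|>2$, put $g_s=J^*z_s$. If not, run a separate copy of (M1) on $(z_s,\rho)$. If it returns a functional, call that functional $g_s$. If it ends at a point $v_s$, put $g_s=\A(x)/\|\A(x)\|$. Stop at the first $t$ with
\begin{equation}\label{stop}
\sum_{s\le t}\big(\langle g_s,z_s\rangle-\rho\big)+\Big\|\sum_{s\le t}g_s\Big\|<0 .
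\end{equation}
Among the points $v_s$, let $\bar v$ minimize $\langle\A(x),\cdot\rangle$.
\item[(M3$'$)] Put $y=x+\sqrt\rho\,(\bar v-x)$. If $\langle\A(y),x-y\rangle>9\kappa\rho\|\A(y)\|$, return $\A(y)/\|\A(y)\|$. Otherwise accept $x$.
\end{enumerate}

\begin{theorem}\label{nonsmooth}
Assume (A1$'$) and (A2)--(A4). With this modification, Algorithm 3.1 evaluates $f$, $f'$ and $\A$ only in $\C$, and $\{x_k\}$ converges strongly to a solution of \eqref{vip}.

Moreover, there is $q<\infty$, depending only on the normed space $X$, with the following property. Suppose that $\A$ is $L$-Lipschitz with $\|\A\|\le L$ on $\C$. Let $0<\varepsilon\le1$ and $\rho_1=\min\{(20\kappa)^{-3},(\varepsilon/(22\kappa))^2\}$. Then $\gap(x_1)\le L\varepsilon$. Computing $x_1$ takes $O(\varepsilon^{-2q})$ evaluations of $\A$ and $O(\varepsilon^{-4q}\ln(2/\varepsilon))$ evaluations of $f,f',J,J^*$, with constants depending only on $X$ and $\kappa$.
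\end{theorem}

\begin{proof}
Take the admissible pair $(q,c)$ from the second part of Lemma \ref{geometry}. Its construction does not depend on the selection $J$. By Lemma \ref{regret} with $a=0$ and $r=1$, condition \eqref{stop} holds for some $t\le2(4c/\rho)^q$.

Let $v\in\C$. By \eqref{stop}, some $s\le t$ satisfies $\langle g_s,z_s-v\rangle<\rho$. This cannot happen if $\|z_s\|>2$ or if $g_s$ was returned by (M1). Hence $v_s$ is defined. Since $\|z_s-v_s\|\le8\kappa\rho$, we get $\langle\A(x),v_s-v\rangle\le9\kappa\rho\|\A(x)\|$. Therefore $\bar v$ exists, $y\in\C$, and
\[
\gap(x)\le\langle\A(x),x-\bar v\rangle+9\kappa\rho\|\A(x)\| .
\]
If (M3$'$) returns $g$, then \eqref{minty} gives $\langle g,w-x^*\rangle\ge\langle g,x-y\rangle-8\kappa\rho\ge\rho$ for all $x^*\in\Omega$. So $g$ is a $\rho$-cut at $w$. If (M3$'$) accepts $x$, then $\langle\A(y),x-\bar v\rangle\le9\kappa\sqrt\rho\,\|\A(y)\|$. Thus every accepted point satisfies $\|y-x\|\le2\sqrt\rho$ and
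\[
\gap(x)\le2\|\A(y)-\A(x)\|+9\kappa\sqrt\rho\,\big(\|\A(x)\|+\|\A(y)\|\big).
\]
With these facts in place of Lemma \ref{test}, the proofs of Lemma \ref{count} and of strong convergence are unchanged.

In the Lipschitz case the last bound is at most $22\kappa L\sqrt\rho$. The point $x_1$ requires $O(\rho_1^{-q})$ iterations. Each evaluates $\A$ at most twice and runs (M1) at most $O(\rho_1^{-q})$ times. This gives the stated counts.
\end{proof}

\section{Examples and Lower Bounds}

We now show that the exponent in Theorem \ref{main} must grow linearly with $\kappa$, and that the exponent in Theorem \ref{nonsmooth} must depend on the norm. Both examples follow the resisting oracle scheme of Nemirovski and Yudin \cite{NY} and use the same operator.

\begin{lemma}\label{hard}
Let $X$ be reflexive, $\C=B(0,1)$, $n\ge3$ and $0<\delta\le1$. Let $e_1,\dots,e_n\in X^*$ have norm at most $1$. Suppose that, for all $a_j\ge0$ and $|c_j|\le1$,
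\begin{equation}\label{cone}
\Big\|\sum_jc_ja_je_j\Big\|\le\Big\|\sum_ja_je_j\Big\|\qquad\text{and}\qquad\Big\|\sum_ja_je_j\Big\|\ge\delta\sum_ja_j .
\end{equation}
Then there is a $1$-Lipschitz pseudo-monotone operator $\A:X\to X^*$, with $\|\A\|\le1$ and $\Omega\ne\emptyset$, that has the following property. If $\langle e_j,x\rangle\le0$, then $\A(x)$ lies in the span of $e_1,\dots,e_j$ and does not depend on $e_{j+1},\dots,e_n$. If also $x\in\C$, then
\[
\gap(x)\ge\frac{\delta}{16\ln n}.
\]
\end{lemma}

\begin{proof}
Put $h=\delta/(2\ln n)$, $\xi_j(x)=\langle e_j,x\rangle/h$ and $S_j=\sum_{i\le j}\exp(-\xi_i)$, with $S_0=0$. Define
\[
a_j=\min\{1,S_j\}-\min\{1,S_{j-1}\},\qquad U=\sum_ja_je_j,\qquad\A=-\frac h4\,\frac U{\|U\|}.
\]
Here $a_j\ge0$ and $a_1>0$, so $U\ne0$ by \eqref{cone}.

\emph{Pseudo-monotonicity.} We can write $a_j(x)=\chi_j(x)\exp(-\xi_j(x))$, where $\chi(x)$ has the form $(1,\dots,1,\vartheta,0,\dots,0)$ with $\vartheta\in[0,1]$. Vectors of this form are totally ordered coordinatewise. For each of them, the function $\Phi_\chi=\sum_j\chi_j\exp(-\xi_j)$ is convex on $X$. For $\chi=\chi(x)$ we have $\Phi_\chi'(x)=-U(x)/h$ and $\Phi_\chi(x)\le1$. Equality holds whenever $\chi\ne(1,\dots,1)$.

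Suppose that $\langle\A(x),y-x\rangle\ge0$, and put $\chi=\chi(x)$ and $\psi=\chi(y)$. Convexity gives $\Phi_\chi(y)\ge\Phi_\chi(x)$. If $\psi\ge\chi$ and $\psi\ne\chi$, then $\Phi_\psi(y)>\Phi_\chi(y)\ge\Phi_\chi(x)=1$, which is impossible. If $\psi\le\chi$ and $\psi\ne\chi$, then $\Phi_\psi(x)\le1=\Phi_\psi(y)$. Together with the case $\psi=\chi$, this shows that $\Phi_\psi(x)\le\Phi_\psi(y)$. Convexity now gives $\langle\A(y),y-x\rangle\ge0$.

\emph{Lipschitz continuity.} Move along a segment at unit speed, so that $|\dot\xi_j|\le1/h$. Let $m$ be the first index with $S_m\ge1$, or $m=n+1$ if there is none, and put $e_{n+1}=0$. Almost everywhere,
\[
\dot U=-\sum_{j<m}a_j\dot\xi_je_j+\frac1h\Big\langle\sum_{j<m}a_je_j,\dot x\Big\rangle e_m .
\]
By \eqref{cone}, $\|\dot U\|\le2\|U\|/h$. Hence $U/\|U\|$ is $4/h$-Lipschitz, and $\A$ is $1$-Lipschitz.

\emph{Solvability.} The set $\xi(\C)\subseteq\mathbb{R}^n$ is compact and convex, and $a$ is a continuous function of $\xi$. By Brouwer's theorem, the variational inequality for $-a$ on this set has a solution. Any preimage of it in $\C$ belongs to $\Omega$.

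Finally, suppose that $\langle e_j,x\rangle\le0$. Then $S_j\ge1$, so $a_i=0$ for $i>j$ and $\sum_ia_i=1$. This proves the assertion about $\A(x)$ and gives $\|U(x)\|\ge\delta$. Since $a_i\le\exp(-\xi_i)$, we have $\sum_ia_i\xi_i\le\sum_ia_i\ln(1/a_i)\le\ln n$. For $x\in\C$ it follows that
\[
\gap(x)=\frac h4\Big(1-\frac{\langle U(x),x\rangle}{\|U(x)\|}\Big)\ge\frac h4\Big(1-\frac{h\ln n}\delta\Big)=\frac\delta{16\ln n}.\qedhere
\]
\end{proof}

\begin{example}\label{lq}
Let $\kappa\ge1$, $q=\kappa+1$, $X=\ell_q$ and $f(x)=\|x\|^2-1$. The sharp smoothness inequality for $\ell_q$ \cite{BCL} shows that $f'$ is $2(q-1)$-Lipschitz. So the normalized curvature is $\kappa$. Let $e_1,\dots,e_n$ be the first $n$ coordinate functionals, with signs still to be chosen. Then \eqref{cone} holds with $\delta=n^{-1/q}$ for every choice of signs.

Consider a deterministic method that evaluates $\A$ at $z_1,\dots,z_{n-1}$ and returns $z_n\in\C$. When $z_t$ is produced, choose the sign of $e_t$ so that $\langle e_t,z_t\rangle\le0$. By Lemma \ref{hard}, $\A(z_t)$ does not depend on the later signs, so all answers agree with the final operator. For that operator,
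\[
\gap(z_n)\ge\frac{n^{-1/(\kappa+1)}}{16\ln n}.
\]
This holds even if the method knows $X$ and $f$ completely and evaluates $\A$ outside $\C$.
\end{example}

Consider all normalized problems, in all Banach spaces, that satisfy (A1)--(A4) with curvature $\kappa$ and whose operator is $1$-Lipschitz and bounded by $1$. Let $q^*(\kappa)$ be the infimum of the exponents $q$ for which deterministic methods reach gap $\varepsilon$ on this class with $O(\varepsilon^{-q})$ evaluations of $\A$. The method may depend on $X$ and $f$, but the implied constant may depend only on $\kappa$ and $q$.

\begin{theorem}\label{exponent}
For every $\kappa\ge1$, we have $\kappa+1\le q^*(\kappa)\le23\kappa$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{main}(ii). If $O(\varepsilon^{-q})$ evaluations suffice, Example \ref{lq} gives $\varepsilon\ge c_0\,\varepsilon^{q/(\kappa+1)}/\ln(1/\varepsilon)$ for some $c_0>0$ and all small $\varepsilon$. This forces $q\ge\kappa+1$.
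\end{proof}

\begin{example}\label{renormed}
Call a method a \emph{span method} if, starting from zero, it obtains all its vectors and functionals by forming linear combinations and applying $J$, $J^*$, $f'$ and $\A$. The coefficients may be chosen in any way. Both versions of Algorithm 3.1 are span methods. We show that their exponent cannot be bounded even over the spaces isomorphic to $\ell_2$.

Fix $q>2$ and put $d=\frac12-\frac1q$. Let $\nu$ be the probability measure on $[-\pi,\pi]$ with density proportional to $|1-\exp(\mathrm{i}t)|^{-2d}$. Let $(H,|\cdot|)$ be the closed real span of the functions $e_j(t)=\exp(\mathrm{i}jt)$, $j\ge1$, in $L^2(\nu)$. By Babenko's theorem \cite{Ba}, the partial sum projections $P_k$ onto $H_k=\operatorname{span}\{e_1,\dots,e_k\}$ are uniformly bounded. The inner product of $e_j$ and $e_{j+r}$ is (see \cite{Ho})
\[
\gamma(r)=\prod_{i=1}^r\frac{i-1+d}{i-d}.
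\]
These numbers are positive and decreasing, and they have order $r^{-2/q}$.

Give $H$ the equivalent norm $\|u\|=\sup_k|P_ku|$, in which each $P_k$ has norm at most $1$. Let $X$ be the dual space. Then $X$ is isomorphic to $\ell_2$, and $X^*=(H,\|\cdot\|)$. Since $\gamma$ is positive and decreasing, \eqref{cone} holds with $\delta=\sqrt{\gamma(n)}$.

Put $X_k=P_k^*X$, with $H_0=X_0=\{0\}$. If $z$ is a possible value of $Ju$ for $u\in H_k$, then so is $P_k^*z$. The analogous statement holds for $J^*$. Using the least possible $k$ each time, we can select the duality maps so that $JH_k\subseteq X_k$ and $J^*X_k\subseteq H_k$ for all $k$. Take $f(x)=\|x\|-1$, $f'=J^*$, and the operator of Lemma \ref{hard}.

Since $e_{k+1}$ vanishes on $X_k$, we have $\A(X_k)\subseteq H_{k+1}$ for $k<n$. After fewer than $n$ evaluations of $\A$, the output of any span method therefore lies in $X_{n-1}$. If it is feasible, its gap is at least $c_qn^{-1/q}/\ln n$, where $c_q>0$ depends only on $q$. As $q$ is arbitrary, the exponent in Theorem \ref{nonsmooth} depends on the given norm and not only on the isomorphism class of $X$.
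\end{example}

\section{Conclusion}

On a bounded feasible set, the hypotheses that define a moving ball also supply the geometry needed to solve a pseudo-monotone variational inequality in any Banach space. The dyadic inertial rule exploits this geometry through the duality maps of the given norm, and the resulting method is feasible and strongly convergent. For Lipschitz operators, the worst-case deterministic exponent is proportional to the normalized curvature, up to absolute factors. In superreflexive spaces the same rule also handles nonsmooth Lipschitz constraints. Our constants are large, and we make no claim about practical speed. The exact value of $q^*(\kappa)$ remains open.

\end{document}
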